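# An exact test for recovering generic camera motion from line tracks with known rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for multiple lines in a Manhattan World assume that every line stays in view, and they take the camera velocity from odometry or from a planar target. This paper asks when lines that enter and leave the view determine the motion and the map on their own, up to translation and scale. Rotations and correspondences are known, and measurements are exact. We first let each line be seen in one run of at least two consecutive frames. For every arrangement of distinct lines and almost every sequence of camera centers, a nine-row table gives the exact dimension of the ambiguity in one pass. The table uses only the number of lines shared by each three consecutive frames and the points where those lines meet. Walls, corners and repeated structure are therefore covered. We then allow arbitrary visibility in a generic Manhattan scene with generic camera centers, and characterize recovery by a packing of three spanning trees. Recovery is guaranteed if deleting the lines of any one direction leaves a 5-connected visibility graph, and 4-connectivity is not enough.

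## I. Introduction

Lines are often the most reliable features in human-made environments. Incremental methods estimate their depth from the images and the camera velocity [1]. Mateus, Lima and Miraldo [2] extended this approach to $N$ lines in a Manhattan World, where each image also provides the camera rotation. Their cascade obtains the velocity from an Inertial Measurement Unit (IMU) and a planar target, with the observer of [3]. The target and all $N$ lines must remain visible.

A moving robot, however, keeps losing lines and acquiring new ones. This raises the question of which lines must be seen, and when, for the target to be unnecessary.

Reconstruction from lines is well studied [4]. With known rotations it is a linear problem, even with missing data [5]. Coplanar lines have been exploited in [6], [7], and lines with vanishing points have been used for inertial initialization in [8]. These works provide estimators. Critical sets for lines [9] and minimal problems [10], [11] have also been studied, for three views or for complete visibility. To our knowledge, no exact criterion is known for a long sequence of changing line tracks.

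For points, uniqueness is the subject of parallel rigidity [12], [13], which was recently applied to camera–point graphs in [14]. That theory does not cover lines, since a line sighting confines the camera to a plane instead of a ray. Its criteria also assume generic features, whereas the lines of a building are parallel, coplanar and concurrent by design.

This work gives an exact criterion for unbroken tracks that needs no genericity of the scene. Only the camera centers are generic. The idea is to follow the space of camera displacements that are consistent with the past. That space is always of one of four kinds, and its evolution can be tabulated.

We also treat lines that are seen again after a gap, in generic Manhattan scenes. The tree criterion for that case is an application of a theorem of Lovász [15], [16], following Lovász and Yemini [17]. The sharp connectivity bound refines their counting argument for 6-connected plane frameworks.

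## II. Background

This section states the measurement equations and the matroid facts used later.

### A. Line Measurements

Let $\mathbf p_1,\dots,\mathbf p_M$, with $M\ge2$, be the camera centers. The rotations are known, so all vectors are written in the world frame. The scene consists of distinct lines $L_i=\mathbf q_i+\mathbb R\mathbf d_i$, $i=1,\dots,N$, with known directions. A *sighting* of line $i$ in frame $t$ measures the direction of the moment $\mathbf n_i(\mathbf p_t)$, where

$$\mathbf n_i(\mathbf p)=\mathbf d_i\times(\mathbf p-\mathbf q_i).\tag{1}$$

A reconstruction consists of centers $\hat{\mathbf p}_t\in\mathbb R^3$ and line positions $\hat{\mathbf q}_i\in\mathbb R^3/\mathbb R\mathbf d_i$ such that

$$\mathbf n_i(\mathbf p_t)\cdot(\hat{\mathbf p}_t-\hat{\mathbf q}_i)=0\quad\text{for every sighting}.\tag{2}$$

Let $\mathcal X$ be the solution space of (2). Translating and scaling the true configuration gives four dimensions. The sequence is *solvable* if $\dim\mathcal X=4$.

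Lines are understood projectively, so parallel lines meet at their vanishing point. The true lines may intersect, but intersections are not imposed as extra constraints in (2).

### B. Circuits and Forests

A *circuit* is a minimal dependent set of rows of a matrix. Being equal or lying in a common circuit is an equivalence relation on the rows. Its classes are the *components*, and their ranks add up to the rank of the matrix.

We also use the matroid partition theorem [18]. Given matroids with rank functions $r_1,r_2,r_3$, a set splits into three parts, the $k$th independent in the $k$th matroid, if and only if every subset $F$ satisfies $|F|\le r_1(F)+r_2(F)+r_3(F)$.

## III. Lines in Consecutive Frames

This section eliminates the lines from (2) and derives a recursion for the remaining ambiguity. Here and in Sec. IV the directions $\mathbf d_i$ are arbitrary.

**Assumption 1.** Each line is seen in one run of at least two consecutive frames.

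Let $\mathbb K$ be the field generated by the coordinates of all $\mathbf q_i$ and $\mathbf d_i$, and let $\mathbb K_t=\mathbb K(\mathbf p_1,\dots,\mathbf p_t)$.

**Assumption 2.** The $3M$ camera coordinates are algebraically independent over $\mathbb K$.

For any given scene, Assumption 2 holds for almost every sequence of centers. It allows arbitrarily small baselines. Under it, a rational identity over $\mathbb K_t$ that holds at $\mathbf p_{t+1}$ holds identically.

### A. Dynamics of the Ambiguity

For $1<t<M$, let $S_t$ be the set of lines seen in all of the frames $t-1,t,t+1$. Write

$$\mathbf u=\mathbf p_t-\mathbf p_{t-1},\qquad \mathbf u'=\mathbf p_{t+1}-\mathbf p_t,\qquad \mathbf m_i=\mathbf n_i(\mathbf p_t),$$

and let $\mathbf x,\mathbf x'$ be the reconstructed displacements corresponding to $\mathbf u,\mathbf u'$. Define linear maps $\phi,\phi':\mathbb R^3\to\mathbb R^{S_t}$ by

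$$\phi_i(\mathbf x)=\frac{\mathbf n_i(\mathbf p_{t-1})\cdot\mathbf x}{\mathbf m_i\cdot\mathbf u},\qquad 
\phi'_i(\mathbf x')=\frac{\mathbf n_i(\mathbf p_{t+1})\cdot\mathbf x'}{\mathbf m_i\cdot\mathbf u'}.$$

By (1), $\phi(\mathbf u)=\phi'(\mathbf u')=\mathbf 1$, the all-ones vector.

The sighting in frame $t$ says that $\hat{\mathbf q}_i-\hat{\mathbf p}_t=\sigma_i(\mathbf q_i-\mathbf p_t)$ modulo $\mathbf d_i$, for some depth ratio $\sigma_i$. The two neighboring sightings then read $\sigma_i=\phi_i(\mathbf x)$ and $\sigma_i=\phi_i'(\mathbf x')$. Any two consecutive sightings determine $\hat{\mathbf q}_i$. Hence $\mathcal X$ is isomorphic to the space of camera sequences satisfying

$$\phi(\mathbf x)=\phi'(\mathbf x')\tag{3}$$

at every $t=2,\dots,M-1$.

Consider the solutions of those equations (3) that involve only frames $1,\dots,t$. Let $Z_t\subseteq\mathbb R^3$ be the space of their last displacements $\hat{\mathbf p}_t-\hat{\mathbf p}_{t-1}$. It contains $\mathbf u$ and has a basis over $\mathbb K_t$. It evolves as

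$$Z_2=\mathbb R^3,\qquad Z_{t+1}=(\phi')^{-1}\big(\phi(Z_t)\big).\tag{4}$$

Let $H_t$ be the space of these solutions with $\hat{\mathbf p}_{t-1}=\hat{\mathbf p}_t=\mathbf 0$. Then $H_2=0$. An element of $H_{t+1}$ is a solution up to frame $t$ with $\hat{\mathbf p}_t=\mathbf 0$ and $\phi(\mathbf x)=\mathbf 0$. So $\dim H_{t+1}-\dim H_t$ equals the *loss*

$$\lambda_t=\dim(Z_t\cap\ker\phi).$$

Counting the three translations, we obtain

$$\dim\mathcal X=3+\dim Z_M+\sum_{t=2}^{M-1}\lambda_t.\tag{5}$$

### B. Four Kinds of State

Let $J=(\mathbf y:w)$ be a projective point over $\mathbb K$. The vector $\mathbf j(\mathbf p)=\mathbf y-w\mathbf p$ points along the line from $\mathbf p$ to $J$. We call the state $Z_t$

- *locked* if $Z_t=\mathbb R\mathbf u$;
- the *pivot* $P_J$ if $Z_t=\operatorname{span}(\mathbf u,\mathbf j(\mathbf p_{t-1}))=\operatorname{span}(\mathbf u,\mathbf j(\mathbf p_t))$;
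- *twisting* if it is a plane containing no nonzero vector of $\mathbb K_{t-1}^3$;
- *free* if $Z_t=\mathbb R^3$.

In the locked state the direction of motion is known. A pivot is the epipolar plane of $J$. A twisting plane contains no direction that stays fixed as $\mathbf p_t$ varies.

Since $\mathbf u$ is generic over $\mathbb K_{t-1}$, a plane through $\mathbf u$ contains at most one direction over $\mathbb K_{t-1}$. In particular, different points give different pivots.

**Lemma 1.** Let $\mathbf p$ be a camera center and $J$ a point over $\mathbb K$.

1. $\mathbf n_i(\mathbf p)\cdot\mathbf j(\mathbf p)=0$ if and only if $J\in L_i$.
2. The moments of two lines at $\mathbf p$ are independent.
3. The moments of three lines at $\mathbf p$ are dependent if and only if the lines are concurrent.

*Proof.* The equation in item 1 says that $J$ lies in the plane through $\mathbf p$ and $L_i$. If $J\notin L_i$, this confines $\mathbf p$ to a plane over $\mathbb K$, which is impossible. Item 2 follows by taking $J$ on one line and off the other.

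For item 3, concurrency implies dependence by item 1. Conversely, dependence means that the three planes share a line through $\mathbf p$, which meets all three lines. If two of the lines meet at $J$, this transversal is $\mathbf pJ$, and item 1 puts $J$ on the third line. If the lines are pairwise skew, their transversals sweep a quadric over $\mathbb K$, which $\mathbf p$ avoids. ∎

We now regard the $\mathbf m_i$, $i\in S_t$, as distinct points of the projective plane. By Lemma 1, three or more of them are collinear exactly when their lines are concurrent.

**Lemma 2.** If the points $\mathbf m_i$ impose $h$ independent conditions on quadratic forms, then (3) has rank at least $\min(h,5)$ in $(\mathbf x,\mathbf x')$.

*Proof.* Clear the denominators in (3). The coefficients become polynomials in $(\mathbf u,\mathbf u')$, which is generic over $\mathbb K(\mathbf p_t)$. Replace this pair by $(\epsilon\mathbf u,\epsilon\mathbf u')$, divide by $\epsilon$, and let $\epsilon\to0$. The rank cannot increase, and the equations become

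$$Q(\mathbf m_i)=0,\qquad Q(\mathbf m)=(\mathbf m\cdot\mathbf u')(\mathbf m\cdot\mathbf x)-(\mathbf m\cdot\mathbf u)(\mathbf m\cdot\mathbf x').$$

As $(\mathbf x,\mathbf x')$ varies, $Q$ runs over the five-dimensional space of quadratic forms vanishing at the generic point $\mathbf u\times\mathbf u'$. Those that also vanish at all $\mathbf m_i$ form a space of dimension $\max(5-h,0)$. ∎

**Lemma 3.** Let $\boldsymbol\gamma\in\mathbb K_t^{S_t}$ have coordinate sum zero. Suppose that its support consists of two skew lines, or contains three nonconcurrent lines. Then $\{\mathbf x':\boldsymbol\gamma\cdot\phi'(\mathbf x')=0\}$ is a twisting plane at time $t+1$.

*Proof.* The space contains $\mathbf u'$ and has dimension at least two. It suffices to show that it contains no nonzero $\mathbf r\in\mathbb K_t^3$. For such a vector we would have, identically in $\mathbf u'$,

$$\sum_i\gamma_i\,\frac{\mathbf m_i\cdot\mathbf r+(\mathbf r\times\mathbf d_i)\cdot\mathbf u'}{\mathbf m_i\cdot\mathbf u'}=0.$$

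The denominators are pairwise nonproportional, so poles cannot cancel. Each fraction with $\gamma_i\ne0$ is therefore a constant $\psi_i$, that is,

$$\mathbf m_i\cdot\mathbf r=0,\qquad \mathbf r\times\mathbf d_i=\psi_i\mathbf m_i.$$

For three nonconcurrent lines, the first equation forces $\mathbf r=\mathbf 0$.

For a support of two lines, the zero sum gives $\psi_1=\psi_2=\psi$. The second equation becomes $\mathbf d_i\times(\mathbf r+\psi\mathbf p_t-\psi\mathbf q_i)=\mathbf 0$. Both lines then contain the point $(\mathbf r+\psi\mathbf p_t:\psi)$, so they are not skew. ∎

## IV. Solvability Test for Multiple Line Tracks

The recursion (4) can now be carried out without knowing the camera positions. Table I lists the next state, with the loss in parentheses when it is nonzero. The column $P_J$ applies when the current state is the pivot at a point $J$ named in that row. All other pivots and all twisting planes fall under "other plane."

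**Table I. Transition from $Z_t$ to $Z_{t+1}$.**

| Row | Lines in $S_t$ | locked | $P_J$ | other plane | free |
|---|---|---|---|---|---|
| 1 | none | free (1) | – | free (2) | free (3) |
| 2 | one | free | – | free (1) | free (2) |
| 3 | two, meeting at $J$ | $P_J$ | $P_J$ (1) | free | free (1) |
| 4 | two, skew | twisting | – | free | free (1) |
| 5 | three or more, all through $J$ | $P_J$ | $P_J$ (1) | $P_J$ | $P_J$ (1) |
| 6 | three or more through $J$, and one other | locked | $P_J$ | locked | $P_J$ |
| 7 | three, not concurrent; $J$ is any point where two meet | locked | $P_J$ | twisting | free |
| 8 | four, no three concurrent | locked | – | locked | twisting |
| 9 | any other set | locked | – | locked | locked |

**Theorem 1.** For any arrangement of distinct lines, under Assumptions 1 and 2, the states and losses follow Table I, starting from the free state $Z_2$. The dimension of $\mathcal X$ is given by (5). In particular, the sequence is solvable if and only if no loss occurs and the final state is locked.

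*Proof.* We argue by induction on $t$, so $Z_t$ is of one of the four kinds.

*Rows 1 and 2.* Here $\phi(Z_t)=\mathbb R^{S_t}$. The next state is free, and the loss is $\dim Z_t-|S_t|$.

*Losses in the other rows.* In rows 6–9 the moments span $\mathbb R^3$. Thus $\phi$ and $\phi'$ are injective, there is no loss, and a locked state stays locked.

In rows 3–5, $\ker\phi$ is spanned by the cross product of two moments at $\mathbf p_{t-1}$, which is a vector over $\mathbb K_{t-1}$. A locked or twisting state does not contain it. A pivot $P_{J}$ contains it only if it is parallel to $\mathbf j(\mathbf p_{t-1})$. By Lemma 1, this happens exactly when all lines of $S_t$ pass through $J$. The listed losses follow.

*Rows 3 and 4.* We have $\dim\phi(Z_t)=\dim Z_t-\lambda_t$. If this is two, the next state is free. If it is one, then $Z_{t+1}=\{\phi_1'=\phi_2'\}$. This plane is $P_J$ when the lines meet at $J$. It is twisting when they are skew, by Lemma 3.

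*Row 5.* Three or more collinear points give $h=3$. By Lemma 2, the solutions of (3) are spanned by the three evident ones,

$$(\mathbf u,\mathbf u'),\qquad(\mathbf j(\mathbf p_{t-1}),\mathbf 0),\qquad(\mathbf 0,\mathbf j(\mathbf p_{t+1})).\tag{6}$$

So the next state is $P_J$ in every case.

*Row 6.* The lines through $J$ restrict the solutions to the span of (6). The remaining line relates the coefficients of the last two vectors. Both occur in this relation, by Lemma 1. Thus (3) is the graph of an isomorphism from $P_J$ at time $t$ to $P_J$ at time $t+1$. The next state is $P_J$ if $Z_t\supseteq P_J$, and it is locked otherwise.

*Row 7.* Both maps are bijective, so a free state stays free. If $Z_t$ is a plane, then $\phi(Z_t)=\boldsymbol\gamma^\perp$ for a nonzero $\boldsymbol\gamma$ over $\mathbb K_t$ with sum zero. Hence

$$Z_t=\{\boldsymbol\gamma\cdot\phi=0\},\qquad Z_{t+1}=\{\boldsymbol\gamma\cdot\phi'=0\}.$$

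The support of $\boldsymbol\gamma$ is a pair of lines meeting at $J$ exactly when $Z_t$ is the pivot at their meeting point. In that case $Z_{t+1}=P_J$. In every other case Lemma 3 applies.

*Row 8.* Here $\phi(\mathbb R^3)=\boldsymbol\gamma^\perp$, where $\boldsymbol\gamma$ is over $\mathbb K_t$, has sum zero, and has no zero entry. By Lemma 3, a free state becomes twisting.

If $Z_t$ is a plane, then $\phi(Z_t)=\operatorname{span}(\mathbf 1,\mathbf v)$ with $\mathbf v\in\mathbb K_t^4$ nonconstant. Suppose $\mathbf v\in\phi'(\mathbb R^3)$. Then the determinant with rows

$$\big(\,(\mathbf m_i+\mathbf d_i\times\mathbf u')^T,\ \ v_i\,\mathbf m_i\cdot\mathbf u'\,\big),\qquad i=1,\dots,4,$$

vanishes identically in $\mathbf u'$. Its linear part gives $\sum_i\Delta_iv_i\mathbf m_i=\mathbf 0$, where the $\Delta_i$ are the cofactors of the last column at $\mathbf u'=\mathbf 0$. But $\sum_i\Delta_i\mathbf m_i=\mathbf 0$ is, up to scale, the only dependence among the $\mathbf m_i$, and no $\Delta_i$ is zero. So $\mathbf v$ is constant, a contradiction. The next state is therefore locked.

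*Row 9.* There are at least five points $\mathbf m_i$, and every line of the projective plane misses at least two of them. We can choose five with no four collinear. Indeed, if some line contains four points, take three on it and two off it. Five such points lie on a unique conic, so $h\ge5$. By Lemma 2, every solution of (3) is a multiple of $(\mathbf u,\mathbf u')$. ∎

The coefficients of (2) are polynomial in the centers. Hence the computed dimension is exact outside a proper algebraic set of camera sequences, and it is a lower bound on that set.

The test takes $O(1+|S_t|)$ arithmetic operations per frame. To find the row, note that a point on all lines but at most one must lie on two of the first three lines. Only three candidates need checking.

## V. Revisited Lines in Manhattan World

This section drops Assumption 1. We first show that some restriction on the scene is then needed.

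Take three groups of three frames, and three vertical lines with ground positions $A,B,C$. The groups see the pairs $AB$, $BC$ and $CA$, respectively. Each group also sees five generic lines of its own, one vertical and two along each horizontal axis. By row 9, each group is determined up to a translation and a scale $s_g$. Let the second and third groups each have one sighting of a horizontal line of the first, which fixes the relative heights. The only remaining condition is

$$s_1(A-B)+s_2(B-C)+s_3(C-A)=\mathbf 0.$$

This sequence is solvable exactly when the three vertical lines are not coplanar. The visibility and the pattern of intersections are the same in both cases.

**Assumption 3.** Every line is parallel to a coordinate axis. The $n=3M+2N$ coordinates of the centers and lines are algebraically independent over $\mathbb Q$.

### A. A Three-Tree Criterion

The *visibility graph* joins each frame to the lines it sees. Let $G_k$ be this graph with the lines parallel to axis $k$ deleted. Its vertices correspond to the $k$th coordinates of the centers and lines. We regard the three vertex sets as disjoint, so they have $n$ vertices in total. Each sighting is an edge in two of the graphs.

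For a set $F$ of sightings, let $r_k(F)$ be the size of a largest forest of $G_k$ within $F$. Put $f=r_1+r_2+r_3$.

**Theorem 2.** Under Assumption 3, the sequence is solvable if and only if it contains $n-4$ sightings with the following property. Whenever one of them is doubled, they split into spanning trees of $G_1$, $G_2$ and $G_3$. Moreover, if $F_1,\dots,F_c$ are the components of the rows of (2), the rank of (2) is

$$\sum_{i=1}^{c}\big(f(F_i)-1\big).\tag{7}$$

*Proof.* This can be deduced from [15], [16]. We give a direct argument.

Let $X\in\mathbb R^n$ be the true configuration. For a sighting $e$, let the linear forms $g_e,h_e$ be the two coordinate differences between its center and its line. Equation (2) for $Y\in\mathbb R^n$ says that

$$(g_e(Y),h_e(Y))=s_e\,(g_e(X),h_e(X))$$

for some $s_e$. The forms $g_e,h_e$ with $e\in F$ span a space of dimension $f(F)$. The rows of $F$ lie in this space and vanish at $X$. So a nonempty $F$ has rank at most $f(F)-1$.

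Let $F$ be a circuit. Its rows are proportional to the differentials of the slopes $\mu_e=g_e/h_e$ at $X$. Since $X$ is generic, these slopes satisfy a polynomial relation $R(\mu)=0$ over $\mathbb Q$, which we take of least degree. Differentiating gives

$$\sum_{e\in F}\frac{\partial_eR(\mu(X))}{h_e(X)}\,\big(g_e-\mu_e(X)h_e\big)=0.$$

By minimality of the degree, this dependence is nontrivial. Since $F$ is a circuit, it is unique up to scale and has no zero coefficient.

Let $Y$ solve the equations of $F$, and replace $X$ by $X+\epsilon Y$. The slopes do not change, while the coefficient of $e$ is divided by $1+\epsilon s_e$. By uniqueness, all $s_e$ are equal.

It follows that for any circuit or component $F$, every solution is a multiple of $X$ plus a common zero of the forms $g_e,h_e$, $e\in F$. So $F$ has rank exactly $f(F)-1$. This proves (7). It also shows that a set is independent if and only if $|F|\le f(F)-1$ for all its nonempty subsets $F$.

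By the matroid partition theorem, this holds exactly when the set, with any one element doubled, splits into forests of $G_1,G_2,G_3$. Solvability means that some $n-4$ rows are independent. The three forests then have $n-3$ edges in total, so they are spanning trees. ∎

The criterion can be checked in polynomial time by adding sightings greedily and using matroid partition.

### B. A Sharp Connectivity Condition

A graph is *$c$-connected* if it has more than $c$ vertices and stays connected when fewer than $c$ are deleted.

**Theorem 3.** Under Assumption 3, the sequence is solvable if $G_1$, $G_2$ and $G_3$ are 5-connected. There is an unsolvable sequence for which all three are 4-connected.

*Proof.* Call a component *large* if it has more than one sighting. A *piece* of a large component $F$ is a connected component of the graph formed by its edges in some $G_k$. Thus $f(F)=\sum_P(|P|-1)$, where $|P|$ counts the vertices of a piece $P$.

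A line cannot occur just once in a circuit, so each piece contains at least two frames and one line. Also, $F$ has at least two pieces, and it has exactly two only if all its lines are parallel.

For a vertex $v$ of some $G_k$, let $a(v)$ count the pieces containing it. Let $b(v)$ count its edges that are singleton components. When $a(v)\ge1$, assign a weight:

- $w(v)=0$ if $(a,b)=(1,0)$, and call $v$ *interior*;
- $w(v)=1/4$ if $(a,b)=(1,1)$, and call $v$ *light*;
- $w(v)=1/2$ otherwise, and call $v$ *heavy*.

All degrees are at least five, so $b/4+a(1-w)\ge1$ at every vertex, the second term being zero when $a=0$. Each singleton touches four vertices. Summing over the vertices and using (7) yields

$$\operatorname{rank}\ge n-\sum_{F\text{ large}}\delta(F),\qquad \delta(F)=1+\sum_{P\text{ of }F}\big(1-w(P)\big),\tag{8}$$

where $w(P)$ is the total weight of $P$.

Call a piece *exceptional* if it spans its $G_k$ and has an interior vertex. Each $G_k$ has at most one such piece. We need three observations.

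(i) *A nonexceptional piece has weight at least $5/4$, with equality only if it has five light vertices and no heavy one.* If $|P|\le4$, each vertex has two edges outside $P$ and is heavy, so $w(P)\ge3/2$. If $|P|\ge5$, it has at least five noninterior vertices. Indeed, either it has no interior vertex, or its noninterior vertices separate $G_k$.

(ii) *A frame of $F$ whose sightings in $F$ are all of parallel lines has a heavy coordinate in a piece of $F$.* It has at least five sightings of lines in the other two directions. None lies in $F$, and each touches one of the two coordinates used by $F$.

(iii) *If $F$ has no heavy vertex, it has an even number of light ones.* A sighting outside $F$ touches both coordinates of its line, so each line of $F$ contributes zero or two. By (ii), each frame of $F$ has all three coordinates in pieces of $F$. Two outside sightings of that frame would share a coordinate and make it heavy. So each frame also contributes zero or two.

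Let $F$ have $\beta$ exceptional pieces. We claim that $\delta(F)\le3\beta/2$.

Suppose $\beta=0$. With four or more pieces, (i) gives $\delta\le0$. With three pieces, the total weight is at least $15/4$. Equality is excluded by (iii), so the weight is at least $4$ and $\delta\le0$. With two pieces, both have the same size, and we need total weight at least $3$. If their size is at most four, each weighs at least $3/2$. Otherwise they have at least ten noninterior vertices, two of them heavy by (ii), and the weight is again at least $3$.

Suppose $\beta=1$. With three or more pieces, (i) gives $\delta\le3/2$. With two pieces, the total weight is at least $5/4$, and (ii) excludes equality. So it is at least $3/2$, and $\delta\le3/2$.

If $\beta\ge2$, then $\delta\le1+\beta\le3\beta/2$. This proves the claim.

There are at most three exceptional pieces, so (8) gives rank at least $n-9/2$. The rank is an integer, so it is at least $n-4$, and the sequence is solvable.

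For sharpness, take seven blocks indexed by $\mathbb Z_7$. Each has four frames that all see six lines, two per direction. For $k=1,2,3$, let frame $k$ of block $z$ also see the first line of direction $k$ in block $z+k$.

In each $G_k$ the blocks are copies of $K_{4,4}$. The added sightings have distinct endpoints and form two cycles through all seven blocks. Deleting at most three vertices leaves every block connected, and one of the two cycles loses at most one edge. So $G_k$ is 4-connected.

Translating and scaling the blocks separately gives $28$ dimensions, on which only $21$ further equations are imposed. Hence $\dim\mathcal X\ge7$. ∎

## VI. Results

This section draws consequences of Theorem 1. Assumptions 1 and 2 are in force.

### A. Tracking Requirements

**Counts in a Manhattan World.** Suppose that no two nonparallel lines in any $S_t$ meet. The only pivots are then the three vanishing points, so Table I is an automaton with six states. Its input is the triple $(D_1,D_2,D_3)$ of numbers of lines of $S_t$ in each direction. Up to order, rows 3–8 correspond to

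$$(2,0,0);\quad(1,1,0);\quad(\ge3,0,0);\quad(\ge3,1,0);\quad(2,1,0)\text{ or }(1,1,1);\quad(2,2,0)\text{ or }(2,1,1).$$

**When counting equations is exact.** Suppose that every $S_t$ has at least three lines, no three concurrent. Rows 7–9 show that the sequence is solvable if and only if

$$\sum_t\big(|S_t|-3\big)\ge2.$$

This says that there are at least $3M-4$ equations (3), the smallest possible number. Thus three lines per triple of frames suffice, with two extra lines placed anywhere. No track needs to last more than three frames. Likewise, the four sides of a window determine the motion from four frames, but not from three.

**When counting equations fails.** Suppose that each $S_t$ consists of at least three vertical lines and one horizontal line. By row 6, $\dim\mathcal X=5$ for every $M\ge3$, however many vertical lines are tracked.

**Passing through a poor region.** Starting from a locked state, two successive sets $S_t$ of two skew lines cause no loss, while a third does. If both sets are instead pairs meeting at the same junction, the second already causes a loss. No later unbroken track can repair it.

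### B. Linear Velocity Without a Planar Target

Let the sequence be solvable, with frame times $T_t$. As in [2], let the IMU provide the gravity-compensated camera acceleration $\mathbf a$. The vector

$$\frac{\mathbf p_{t+1}-\mathbf p_t}{T_{t+1}-T_t}-\frac{\mathbf p_t-\mathbf p_{t-1}}{T_t-T_{t-1}}$$

is a weighted integral of $\mathbf a$ over $[T_{t-1},T_{t+1}]$. It is nonzero because the centers are not collinear. Inertial data over a single triple of frames therefore fix the scale of all centers and all line depths. The linear velocity $\boldsymbol\nu$ then follows from

$$\mathbf p_{t+1}-\mathbf p_t=(T_{t+1}-T_t)\,\boldsymbol\nu(T_t)+\int_{T_t}^{T_{t+1}}(T_{t+1}-\tau)\,\mathbf a(\tau)\,d\tau.$$

## VII. Conclusions

We determined when unbroken line tracks fix the camera motion and the map, given the rotations. The test holds for every arrangement of distinct lines and almost every sequence of centers. It also gives the dimension of the ambiguity when recovery fails. When it succeeds, the lines and an IMU provide the metric velocity that the cascade of [2] takes from a planar target.

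For revisited lines in generic Manhattan scenes, we gave a three-tree criterion and the sharp connectivity bound of five.

These results concern uniqueness with exact data, and they do not bound the sensitivity to noise. For special motions, such as that of a ground robot at constant height, Theorem 1 gives only a lower bound on the ambiguity. Exact tables for such motions, and for unknown rotations, are left for future work.
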